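# On the Number of Derivatives That Determine the Stability of a Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set defined by finitely many equalities and inequalities is $k$-stable at a point, in the sense of Bonnans and Launay, if every $C^l$ perturbation with parameter $\epsilon$ leaves a feasible point within distance $O(\epsilon^{1/k})$. For $C^\infty$ data and integers $l\ge k\ge2$, we prove that this property is determined by the derivatives of the data up to order $k+l-1$, and that no lower order suffices in general. For $l=k$, the exact order is thus $2k-1$ rather than $k$. For $l=\infty$, the Taylor series suffices, but no finite order does. If the gradients of the equalities are independent, the exact order is $k$. If their rank is deficient by at most one, it lies between $\min(k^2-k,k+l-1)$ and $\min(k^2,k+l-1)$.

**Key Words.** Hölder stability, degenerate constraints, higher-order constraint qualifications, sufficiency of jets.

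## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ be smooth mappings that vanish at the origin, and let

$$D=\{x;\ g(x)=0,\ h(x)\le0\}.$$

A family $(g^\epsilon,h^\epsilon)$, of class $C^l$ in $(\epsilon,x)$ and equal to $(g,h)$ at $\epsilon=0$, defines in the same way sets $D^\epsilon$. Bonnans and Launay (Ref. 1) take $l\ge k$ and call $D$ $k$-stable if every such family satisfies

$$\operatorname{dist}(0,D^\epsilon)=O(\epsilon^{1/k}),\qquad \epsilon\downarrow0. \tag{1}$$

We ask how many derivatives of $(g,h)$ at the origin must enter a necessary and sufficient condition for this property.

For $k=1$, first derivatives suffice: by Robinson (Ref. 2), 1-stability amounts to the condition of Mangasarian and Fromovitz (Ref. 3). From examples in one variable, Ref. 1 suggests that $k$-stability should be closely tied to the derivatives up to order $k$. It supports this with a second-order condition that is necessary for 2-stability, and sufficient for $C^3$ data whose equalities have independent gradients. The suggestion is natural, since terms of order $k+1$ are $o(\epsilon)$ at distance $\epsilon^{1/k}$.

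Higher-order sufficient conditions for solvability near a degenerate point are given, among others, by Frankowska (Ref. 4), Arutyunov (Ref. 5), and Roubal (Ref. 6). The closest negative result that we know is due to Arutyunov and Zhukovskiy (Ref. 7), who found quadratic mappings whose surjectivity is destroyed by arbitrarily small perturbations. Franek and Krčál (Ref. 8) treat merely continuous perturbations by homotopy theory. The theory of sufficiency of jets (Kuo, Ref. 9; Takens, Ref. 10; Ruas, Ref. 11) tells when a Taylor polynomial determines a mapping or its zero set up to a change of coordinates. It requires nondegeneracy away from the origin, and the order obtained depends on the mapping.

We show that $k$-stability has an order of determinacy that is valid for all $C^\infty$ systems, however degenerate, and that for $k\ge2$ this order is exactly $k+l-1$. We also show that it stays bounded as $l\to\infty$ when the rank of the equalities is deficient by at most one, although it can then be about $k^2$.

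Section 2 states the main result. Section 3 proves the general upper bound, and Section 4 treats rank deficiency zero and one. Section 5 contains a technical result on the leading term of a reduced equation. It is used in Section 6 to construct the examples that attain the general bound.

## 2. Order of Determinacy

Except in Remark 6.2, $k\ge2$ is an integer. Throughout, $l\ge k$ is an integer or $\infty$. Norms are Euclidean, $B(r)$ is the closed ball of radius $r$ about the origin, and the distance to the empty set is $+\infty$. All questions are local, so a perturbation need only be defined near $(\epsilon,x)=(0,0)$. A scalar added to $h$ is added to each component.

**Definition 2.1.** A *system* is a $C^\infty$ mapping $S=(g,h)$ with $S(0)=0$. Its *corank* is $p-\operatorname{rank}\nabla g(0)$. It is *$(k,l)$-stable* if (1) holds for every $C^l$ perturbation $S^\epsilon$, with a constant that may depend on the perturbation.

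This is Definition 2.2 of Ref. 1, with $l$ kept in the notation. Stability persists when $k$ or $l$ increases.

**Definition 2.2.** Two systems of the same dimensions *agree to order $m$* if their derivatives at the origin coincide up to order $m$. We denote by $\omega_\kappa(k,l)$ the least $m$ such that any two systems of corank at most $\kappa$ that agree to order $m$ are either both $(k,l)$-stable or both not. The dimensions $n,p,q$ are arbitrary. If there is no such integer, we put $\omega_\kappa(k,l)=\infty$.

**Theorem 2.1.** The following statements hold.

(i) $\omega_0(k,l)=k$.

(ii) $\min(k^2-k,\ k+l-1)\le\omega_1(k,l)\le\min(k^2,\ k+l-1)$.

(iii) $\omega_\kappa(k,l)=k+l-1$ if $\kappa\ge3$, and also if $\kappa=2$ and $k\ge3$.

For the least smoothness allowed in Ref. 1, namely $l=k$, the order is therefore $2k-1$. By (ii), this value is already reached in corank one when $k\ge3$.

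The proof is completed in Section 6. The upper bounds use the following description of instability.

**Lemma 2.1.** A system fails to be $(k,l)$-stable iff there exist a $C^l$ perturbation and positive sequences $\epsilon_j\to0$, $r_j\to0$ such that

$$D^{\epsilon_j}\cap B(r_j)=\varnothing,\qquad r_j^k/\epsilon_j\to\infty. \tag{2}$$

In that case, we may also require that

$$r_j^{k+\eta}=o(\epsilon_j),\qquad\text{for every }\eta>0. \tag{3}$$

**Proof.** Clearly, (2) contradicts (1). If (1) fails, then $K_j=\epsilon_j^{-1/k}\operatorname{dist}(0,D^{\epsilon_j})\to\infty$ along some sequence $\epsilon_j\to0$. Take $r_j=\epsilon_j^{1/k}\min(K_j/2,\log(1/\epsilon_j))$. □

## 3. Upper Bound for Arbitrary Systems

**Theorem 3.1.** Let $S$ and $\tilde S$ agree to order $k+l-1$, or to every order if $l=\infty$. Then $S$ is $(k,l)$-stable iff $\tilde S$ is.

**Proof.** Suppose that $S$ is not stable, and take $S^\epsilon,\epsilon_j,r_j$ satisfying (2) and (3). After extraction, we have $\epsilon_j\le r_j$ and $8r_{j+1}<\epsilon_j$. Put $\varphi=\tilde S-S$ and $\xi=(\epsilon,x)$.

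Let $\chi$ be a $C^\infty$ function equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, and define

$$\chi_j(\xi)=\chi\big(\|\xi\|/(2r_j)\big)-\chi\big(2\|\xi\|/\epsilon_j\big).$$

This function equals 1 for $\epsilon_j\le\|\xi\|\le2r_j$. It is supported in the annulus $\epsilon_j/2\le\|\xi\|\le4r_j$, and these annuli are disjoint. Moreover, $|\partial^\alpha\chi_j(\xi)|\le C_\alpha\|\xi\|^{-|\alpha|}$, with $C_\alpha$ independent of $j$. Set

$$R(\epsilon,x)=\sum_j\epsilon_j^{-1}\chi_j(\xi)\,\epsilon\,\varphi(x).$$

Then $R$ is $C^\infty$ away from the origin, $R(0,x)=0$, and $R(\epsilon_j,\cdot)=\varphi$ on $B(r_j)$.

Let $l$ be finite. The mapping $\epsilon\varphi(x)$ is $C^\infty$ and is $O(\|\xi\|^{k+l+1})$. On the $j$th annulus, (3) gives $\epsilon_j^{-1}\le C\|\xi\|^{-k-1/2}$. By the Leibniz rule,

$$\partial^\alpha R(\xi)=O\big(\|\xi\|^{\,l-|\alpha|+1/2}\big),\qquad|\alpha|\le l.$$

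Hence $R$ is $C^l$. If $l=\infty$, this estimate holds with any integer in place of $l$, so $R$ is $C^\infty$.

It follows that $S^\epsilon+\varphi-R(\epsilon,\cdot)$ is a $C^l$ perturbation of $\tilde S$. At $\epsilon=\epsilon_j$, it coincides with $S^{\epsilon_j}$ on $B(r_j)$. By Lemma 2.1, $\tilde S$ is not stable. The converse follows by symmetry. □

## 4. Systems of Corank at Most One

In this case, there are bounds that do not involve $l$.

**Theorem 4.1.** We have $\omega_0(k,l)=k$ and $\omega_1(k,l)\le k^2$.

**Proof.** We first eliminate the regular equalities. After permutations, write $g=(g_1,g_2)$ and $x=(v,z)$, where $\partial_zg_1(0)$ is invertible and of size $\operatorname{rank}\nabla g(0)$. Near the origin, $g_1^\epsilon=0$ is equivalent to $z=\zeta^\epsilon(v)$, where $\zeta^\epsilon(v)$ is $C^l$ in $(\epsilon,v)$ and is $O(\epsilon+\|v\|)$.

Thus each perturbation of $S$ induces one of the reduced system $(g_2,h)(v,\zeta^0(v))$, and (1) holds for both or for neither. Every perturbation of the reduced system arises in this way, by adding its increment to $(g_2,h)$. The reduction also preserves agreement to any order $m\ge1$. We may therefore assume that $p\le1$.

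Let $S$ be unstable, with $S^\epsilon,\epsilon_j,r_j$ as in Lemma 2.1, and let $\tilde S=S+(\varphi_g,\varphi_h)$.

*Case 1: $p=0$, and the systems agree to order $k$.* By (3), $\varphi_h=o(\epsilon_j)$ on $B(r_j)$. For large $j$, the perturbation $h^\epsilon+\varphi_h+\epsilon$ of $\tilde S$ is therefore at least $h^\epsilon$ on $B(r_j)$ when $\epsilon=\epsilon_j$. Hence $\tilde S$ is unstable, and $\omega_0\le k$. In one variable, the inequality $-x^k\le0$ is $(k,l)$-stable, whereas $0\le0$ is not. Hence $\omega_0=k$.

*Case 2: $p=1$, and the systems agree to order $k^2$.* If $g(x)=O(\|x\|^{k+1})$, the same is true of $\tilde g$, and the perturbation $\tilde g+\epsilon$ shows that $\tilde S$ is unstable. Otherwise, $\partial_e^dg(0)\ne0$ for some unit vector $e$ and some $1\le d\le k$. Let $L$ be a Lipschitz constant of $h^\epsilon$ in $x$, valid near $(0,0)$. Consider the $C^l$ perturbation of $\tilde S$ given by

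$$\tilde g^\epsilon(x)=\varphi_g(x)+\frac1{d+1}\sum_{i=0}^dg^\epsilon(x+i\epsilon e),\qquad \tilde h^\epsilon=\varphi_h+h^\epsilon+(dL+1)\epsilon.$$

Let $\epsilon=\epsilon_j$ with $j$ large, and let $x\in B(r_j/2)$ satisfy $\tilde h^\epsilon(x)\le0$. The segment $[x,x+d\epsilon e]$ lies in $B(r_j)$, and $h^\epsilon\le0$ on it. By (2), $g^\epsilon$ has no zero on this segment, so the numbers $g^\epsilon(x+i\epsilon e)$ all have the same sign.

Their $d$th finite difference equals $\epsilon^d\partial_e^dg^\epsilon$ at some point of the segment. Their mean therefore has modulus at least $c\epsilon^d\ge c\epsilon^k$, with $c>0$ independent of $j$ and $x$. By (3),

$$\varphi_g(x)=O\big((r_j^{k+1/k})^k\big)=o(\epsilon^k).$$

Thus $\tilde g^\epsilon(x)\ne0$, and $\tilde S$ is unstable by Lemma 2.1. □

Quadratic growth in $k$ cannot be avoided.

**Theorem 4.2.** Let $k\ge3$ and $N=\min(k^2-k,k+l-1)$. There are two polynomial systems with $n=5$ and $p=1$ that agree to order $N-1$, exactly one of which is $(k,l)$-stable.

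**Proof.** Note that $N>k$. Put $M=4kN$ and, for $j$ modulo $M$,

$$\theta_j=2\pi j/M,\qquad y_j=\exp(\mathrm i\theta_j),\qquad e_j=y_j^{2N}.$$

Thus $e_j^k=(-1)^j$. Let $A=(k+3)/|y_1-y_0|^2$. The variables are $x=(t,y,w)\in\mathbb R\times\mathbb C\times\mathbb C$. Both systems have the following inequalities, for all $j$ and both signs:

$$t\ge0,\qquad |y|^2\ge t^2-t^k, \tag{4a}$$

$$\operatorname{Re}\big(y\exp(-\mathrm i\theta_j-\mathrm i\pi/M)\big)\le(t+t^k)\cos(\pi/M), \tag{4b}$$

$$t^k-t\big[\operatorname{Re}(w\bar e_j)\pm k\operatorname{Im}(w\bar e_j)\big]\le A|y-ty_j|^2. \tag{4c}$$

The equality is $\operatorname{Re}w^k=0$ for the first system. For the second, it is

$$g(x)=\operatorname{Re}w^k-2^{k+2}\operatorname{Re}y^N=0.$$

*The first system is unstable.* Suppose that (4) holds with $t>0$ small. By (4b), $y'=y/(t+t^k)$ is a convex combination $\sum\mu_jy_j$. By (4a),

$$\sum_{i<j}\mu_i\mu_j|y_i-y_j|^2=1-|y'|^2=O(t^{k-2}).$$

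If $\mu_j$ is the largest coefficient, then $1-\mu_j=O(t^{k-2})$, so $|y-ty_j|=O(t^{k-1})$. For this $j$, the right side of (4c) is $O(t^{2k-2})=o(t^k)$. Consequently,

$$\operatorname{Re}(w\bar e_j)>k\,|\operatorname{Im}(w\bar e_j)|.$$

Thus $w\ne0$ and $|\arg(w\bar e_j)|<1/k$, which gives $(-1)^j\operatorname{Re}w^k>0$. Replacing $t\ge0$ by $t\ge\epsilon$ therefore leaves no feasible point in a fixed neighborhood of the origin.

*The second system is stable.* Fix a $C^l$ perturbation, and put $t=K\epsilon^{1/k}$. We shall take $K$ large and then $\epsilon$ small. The constants implied below do not depend on $K$. Consider the segments

$$I_j=\{(t,ty_j,se_j);\ 2t^{k-1}\le s\le t\}.$$

On $I_j$, all the inequalities (4) hold with a margin of at least $t^k/2$. This is immediate for (4a), (4b), and (4c) with index $j$. For any other index, the left side of (4c) is at most $(k+2)t^2$ and the right side is at least $(k+3)t^2$. Since the perturbation is $O(\epsilon)=O(K^{-k}t^k)$, the perturbed inequalities hold on every $I_j$.

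At the end $s=t$ of $I_j$, we have

$$(-1)^jg^\epsilon=t^k+O(t^N)+O(\epsilon)>0.$$

Let $x^j$ be the other end. It suffices to find $j$ with $(-1)^jg^\epsilon(x^j)<0$, for then $I_j$ contains a point of $D^\epsilon$, of norm $O(t)$. Define

$$\Lambda(f)=\frac1M\sum_j\big[(-1)^j+\cos N\theta_j\big]f(x^j).$$

The $j$th weight is zero or has the sign $(-1)^j$, so it is enough to prove that $\Lambda(g^\epsilon)<0$. Orthogonality of the characters modulo $M$ gives

$$\Lambda(g)=2^kt^{k^2-k}-2^{k+1}t^N\le-t^N.$$

Since $g^\epsilon-g=\int_0^\epsilon\partial_\sigma g^\sigma\,d\sigma$ and $N-k\le l-1$, Taylor's formula gives

$$g^\epsilon(x)-g(x)=\epsilon P^\epsilon(x)+O(\epsilon\|x\|^{N-k}),$$

where $P^\epsilon$ is a polynomial of degree less than $N-k$ with bounded coefficients.

Expand $P^\epsilon$ in monomials $t^cy^b\bar y^{b'}w^a\bar w^{a'}$. If $a+a'\ge k$, the monomial is $O(t^{k^2-k})=O(t^N)$ at the points $x^j$. If $a+a'<k$, its value at $x^j$ is $\exp(\mathrm i\nu\theta_j)$ times a factor independent of $j$, where

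$$\nu=2N(a-a')+b-b',\qquad|b-b'|<N.$$

Then $|\nu|<M/2$ and $|\nu|\ne N$, so $\Lambda$ annihilates the monomial. Altogether,

$$\Lambda(g^\epsilon)\le-t^N+O(\epsilon t^{N-k})=-t^N\big(1+O(K^{-k})\big)<0.\qquad\square$$

## 5. Leading Term of a Reduced Equation

In the remaining examples, we solve all the equations but one, as in the method of Lyapunov and Schmidt, and show that the last one changes sign. The result of this section says that the leading term of what remains is a nonzero rational function, whatever the perturbation.

Let $g:\mathbb R^n\to\mathbb R^p$ be polynomial, with $g(0)=0$ and $\nabla g(0)=0$, and let $Q$ be its quadratic part. Let $Z\subset\mathbb R^n$, and let $\delta$ be a polynomial with no zero on $Z$. Denote by $\mathcal A$ the algebra of functions on $Z$ of the form $P/\delta^m$, with $P$ polynomial.

Let $X(z,c)\in\mathbb R^n$ be real analytic near $Z\times\{0\}$ in $\mathbb R^n\times\mathbb R^p$. Assume that $X(z,0)=z$, and that the Taylor coefficients of $X$ in $c$ at $c=0$ have their components in $\mathcal A$.

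Given a perturbation $g^\epsilon$, consider the following equation for $c$:

$$c=t^{-2}(g^\epsilon-Q)\big(tX(z,c)\big),\qquad\epsilon=\tau t^k. \tag{5}$$

It is equivalent to

$$g^\epsilon\big(tX(z,c)\big)=t^2\big[Q(X(z,c))+c\big]. \tag{6}$$

For $\tau=0$, the right side of (5) is analytic and vanishes at $t=0$. It thus has an analytic fixed point $c^0(t,z)$ with $c^0(0,z)=0$.

**Theorem 5.1.** Let $l$ be finite and $3\le N\le k+l-1$. Assume that the coefficient of $t^N$ in $g(tX(z,c^0(t,z)))$ is not identically zero on $Z$. Then, for every $C^l$ perturbation $g^\epsilon$, there exist a nonzero $f\in\mathcal A^p$ and integers $i,j\ge0$ with the following properties.

(a) Let $C\subset Z$ be compact and $\eta>0$. For every small enough $\tau>0$, and then for every small enough $t>0$, Eq. (5) has a solution $c(z)$, continuous on $C$, such that

$$\|c(z)\|\le\eta,\qquad\big\|t^{-i}\tau^{-j}g^\epsilon\big(tX(z,c(z))\big)-f(z)\big\|\le\eta,\qquad z\in C.$$

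(b) If $Z=-Z$ and $X(-z,c)=-X(z,c)$, then $f$ is even or odd.

**Proof.** Let $\hat g^\epsilon$ be the sum of $g$ and the Taylor polynomial of order $l$ of $g^\epsilon-g$ at $(\epsilon,x)=(0,0)$. This Taylor polynomial is divisible by $\epsilon$. The remainder $R=g^\epsilon-\hat g^\epsilon$ vanishes for $\epsilon=0$, and its derivatives up to order $l$ vanish at the origin. Integrating in $\epsilon$, we get

$$R=\epsilon\,o\big(\|(\epsilon,x)\|^{l-1}\big),\qquad\nabla_xR=\epsilon\,o\big(\|(\epsilon,x)\|^{l-2}\big). \tag{7}$$

Let $\Phi(t,\tau,z,c)$ be the right side of (5) with $\hat g^\epsilon$ in place of $g^\epsilon$. As $k\ge2$, it is a polynomial in $t$, $\tau$, and $X(z,c)$, and it vanishes when $t=\tau=0$. By the implicit function theorem, $c=\Phi$ has a solution $\hat c(t,\tau,z)$, analytic near $\{(0,0)\}\times Z$ and zero on this set.

Each Taylor coefficient of $\hat c$ in $(t,\tau)$ is a polynomial in the coefficients of lower total order and in those of $X$. By induction, it belongs to $\mathcal A^p$. The same then holds for the coefficients of

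$$\rho(t,\tau,z)=\hat g^{\tau t^k}\big(tX(z,\hat c)\big)=\sum_{i,j}f_{ij}(z)t^i\tau^j.$$

Choose $(i,j)$ lexicographically smallest with $f_{ij}\not\equiv0$ on $Z$, and put $f=f_{ij}$. By hypothesis, $f_{N0}\not\equiv0$, so $i\le N$. Uniformly on $C$,

$$\rho=t^i\big[\tau^jf(z)+O(\tau^{j+1})+O(t)\big]. \tag{8}$$

We may assume that $\eta$ is small. By (7), for fixed $\tau$, the right side of (5) and its derivative in $c$ differ from those of $\Phi$ by $o(t^{k+l-3})=o(t^{N-2})$, uniformly on $C\times B(\eta)$. For small $\tau$ and then small $t$, both mappings are contractions of $B(\eta)$ into itself, with ratio at most $1/2$. Hence (5) has a continuous solution $c(z)$, and $c-\hat c=o(t^{N-2})$. By (6) and its analogue for $\hat g^\epsilon$,

$$g^\epsilon\big(tX(z,c(z))\big)=\rho+o(t^N).$$

Together with (8) and $i\le N$, this proves (a).

Under the hypothesis of (b), the substitution $(t,\tau,z)\mapsto(-t,(-1)^k\tau,-z)$ preserves $t^2$, $\tau t^k$, and $tX(z,c)$. It therefore preserves $\Phi$, $\hat c$, and $\rho$. Thus $f(-z)=(-1)^{i+kj}f(z)$. □

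**Remark 5.1.** Suppose that each component of $h$ is homogeneous of degree 1 or 2 and is negative on a compact set. Since $h^\epsilon-h=O(\tau t^k)$, we have $h^\epsilon(tx)<0$ for all $x$ in a fixed neighborhood of that set, when $\tau$ and $t$ are small.

## 6. Sharpness of the Order $k+l-1$

Our main example is built on the vector product. For $x=(a,b)\in\mathbb R^3\times\mathbb R^3$, put

$$\ell_1(a)=a_1,\qquad\ell_2(a)=a_2,\qquad\ell_3(a)=-a_1-a_2,$$

$$h_m(a,b)=5\ell_m(a)a_3-\|a\|^2+2b_1^2+2b_2^2-b_3^2,\qquad m=1,2,3.$$

For an integer $N\ge3$, let $S_N$ be the system

$$a\times b+(a_1^N,0,0)=0,\qquad h(a,b)\le0. \tag{9}$$

Let $S_\infty$ be the quadratic system obtained by deleting the term $a_1^N$.

**Theorem 6.1.** The system $S_\infty$ has a $C^\infty$ perturbation for which $D^\epsilon$ is empty for all small $\epsilon>0$. For finite $N$, the system $S_N$ is $(k,l)$-stable iff $N\le k+l-1$.

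Both statements remain true if the inequalities are replaced by the equalities $h_m(a,b)+\|\sigma_m\|^2=0$, with new variables $\sigma_m\in\mathbb R^2$.

**Proof.** The zeros of $Q=a\times b$ on the unit sphere form the set

$$Z=\{z(\lambda,u)=(\lambda_1u,\lambda_2u);\ \lambda\in\mathbb S^1,\ u\in\mathbb S^2\}.$$

The point $z$ determines $(\lambda,u)$ up to a common sign. On $Z$,

$$h_m=\lambda_1^2\big[5\ell_m(u)u_3-1\big]+\lambda_2^2\big[2u_1^2+2u_2^2-u_3^2\big]. \tag{10}$$

*Step 1: Instability.* We claim that $u$ can be chosen continuously on the compact set $Z_-=Z\cap\{h\le0\}$. For all real $v_1,v_2$,

$$\max(v_1,v_2,-v_1-v_2)\ge\sqrt{(v_1^2+v_2^2)/5}.$$

Indeed, the set where the left side is at most 1 is the triangle with vertices $(1,1)$, $(1,-2)$, $(-2,1)$.

If $u_3^2=1/2$, it follows that the first bracket in (10) is at least $\sqrt5/2-1>0$ for some $m$, while the second equals $1/2$. Hence $u_3^2\ne1/2$ on $Z_-$, which splits $Z_-$ into two disjoint closed parts. Where $u_3^2>1/2$, fix the sign by $u_3>0$. Where $u_3^2<1/2$, the second bracket is positive, so $\lambda_1\ne0$; fix the sign by $\lambda_1>0$. This proves the claim.

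By the Weierstrass approximation theorem, there is a polynomial mapping $V:\mathbb R^6\to\mathbb R^3$ with $\langle V(z),u\rangle\ne0$ on $Z_-$. Consider the $C^\infty$ perturbation of $S_\infty$ given by

$$a\times b+\epsilon\|x\|^2\exp(-1/\|x\|^2)\,V(x/\|x\|)=0,\qquad h+\epsilon\le0, \tag{11}$$

where the added term in the equality is zero at $x=0$.

A solution $x$ with $\epsilon>0$ is nonzero. The point $z=x/\|x\|$ satisfies $h(z)\le0$ and $Q(z)=O(\epsilon)$, and $V(z)$ is orthogonal to both $\mathbb R^3$-components of $z$. If solutions existed for a sequence $\epsilon\to0$, a limit point would lie in $Z_-$ and satisfy $\langle V(z),u\rangle=0$. This is impossible, and the first statement follows.

If $N>k+l-1$, Theorem 3.1 now shows that $S_N$ is not $(k,l)$-stable.

*Step 2: Stability.* Let $N\le k+l-1$. We may assume that $l$ is finite. For $z=(a,b)$ and $c\in\mathbb R^3$, put

$$X(z,c)=(a-b\times c,\ b+a\times c),\qquad\delta=1.$$

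On $Z$, we have $Q(X(z,c))=a\times(a\times c)+b\times(b\times c)=u\times(u\times c)$. Hence

$$Q(X(z,c))+c=\langle u,c\rangle u. \tag{12}$$

Here $c^0=t^{N-2}(a_1^N,0,0)+O(t^{N-1})$. By (6) and (12), the coefficient of $t^N$ in $g(tX(z,c^0))$ is $u_1a_1^Nu\not\equiv0$, so Theorem 5.1 applies.

Fix a $C^l$ perturbation, and let $f$ be given by that theorem. By (6), (12), and property (a), $f(z)$ is a multiple of $u$. Thus the polynomial

$$\beta(\lambda,u)=\langle f(z(\lambda,u)),u\rangle$$

is not identically zero on the connected analytic manifold $\mathbb S^1\times\mathbb S^2$. It therefore vanishes identically on no nonempty open subset.

By (10), all the $h_m$ equal $-1$ when $u=(0,0,1)$, and also when $\lambda=(1,0)$ and $u_3=0$. For small $\gamma>0$, we thus have $h<0$ on the compact connected sets

$$\Omega_1=\{(\lambda,u);\ u_3\ge1-\gamma\},\qquad\Omega_2=\{(\lambda,u);\ \lambda_1\ge1-\gamma,\ |u_3|\le\gamma\}.$$

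Both have nonempty interior. By property (b), $f$ is odd or even. If $f$ is odd, then $\beta(-\lambda,u)=-\beta(\lambda,u)$, and $\beta$ takes both signs on $\Omega_1$. If $f$ is even, then $\beta(\lambda,-u)=-\beta(\lambda,u)$, and $\beta$ takes both signs on $\Omega_2$.

Apply property (a) to the image in $Z$ of the appropriate set, with $\eta$ small, and fix a small $\tau>0$. For all small $t$, the continuous function

$$(\lambda,u)\mapsto\big\langle g^\epsilon(tX(z,c(z))),u\big\rangle$$

takes both signs on a connected set, so it has a zero there. At this zero, (6) and (12) give $g^\epsilon(tX)=0$, and Remark 5.1 gives $h^\epsilon(tX)<0$. Since $t=(\epsilon/\tau)^{1/k}$, this proves (1).

*Step 3: Equalities only.* Step 1 carries over, because $h_m+\|\sigma_m\|^2+\epsilon=0$ implies $h_m+\epsilon\le0$. For Step 2, use

$$Z'=\{(z,\sigma);\ z\in Z,\ \|\sigma_m\|^2=-h_m(z)>0,\ m=1,2,3\},\qquad\delta=h_1h_2h_3.$$

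Append to $X(z,c)$ the components

$$\sigma_m\left[\frac{h_m(X(z,c))+c'_m}{h_m(z)}\right]^{1/2},\qquad m=1,2,3,$$

where $c'\in\mathbb R^3$ corresponds to the new equations. The resulting mapping is odd in $(z,\sigma)$, and the bracket in (6) becomes $(\langle u,c\rangle u,0)$. Theorem 5.1 applies as before and yields a function $\beta(\lambda,u,\sigma)\not\equiv0$.

Multiply $\beta$ by a power of $\delta$, and reduce by the relations $\sigma_{m2}^2=-h_m-\sigma_{m1}^2$. This gives a polynomial $\sum_\alpha\beta_\alpha(\lambda,u)\sigma^\alpha$, of degree at most one in each $\sigma_{m2}$. Such monomials $\sigma^\alpha$ are linearly independent on any product of three circles of positive radii centered at the origin.

Some $\beta_\alpha$ is not identically zero on $\mathbb S^1\times\mathbb S^2$, hence on neither $\Omega_1$ nor $\Omega_2$. So $\beta$ is not identically zero on the set of triples $(\lambda,u,\sigma)$ over $\Omega_1$, nor on the set over $\Omega_2$. These two sets are compact, connected, and invariant under $\sigma\mapsto-\sigma$. The parity argument of Step 2 applies, with $\sigma$ changing sign together with $z$. □

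For $k\ge3$, two equalities are enough. The next example uses a classical obstruction to separating semialgebraic sets by polynomials (see Ref. 12): near the origin of the plane, no nonzero polynomial is nonnegative on three quadrants and nonpositive on the fourth.

Let $x=(x_0,x_1,x_2,y,w)\in\mathbb R^5$ and $s=x_0+x_1+x_2$. For an integer $N\ge4$, let $T_N$ be the system

$$wy=0,\qquad sw^2+x_0^N=0, \tag{13a}$$

$$x_0\ge0,\qquad x_1^2\ge0,\qquad x_2^2\ge0, \tag{13b}$$

$$x_1^2+x_2^2+y^2\ge x_0^2,\qquad\pm(x_1^2-x_2^2)\le x_0^2. \tag{13c}$$

Let $T_\infty$ be obtained by deleting the term $x_0^N$.

**Theorem 6.2.** The system $T_\infty$ has a $C^\infty$ perturbation for which $D^\epsilon$ is empty for all $\epsilon>0$. For $k\ge3$ and finite $N\ge4$, the system $T_N$ is $(k,l)$-stable iff $N\le k+l-1$.

**Proof.** *Step 1: Instability.* Let $\psi(x_1,x_2)=\pm\exp(-x_1^{-2}-x_2^{-2})$, with the minus sign exactly when $x_1$ and $x_2$ are both negative. Extended by zero on the axes, $\psi$ is $C^\infty$. In $T_\infty$, tighten each inequality by $\epsilon$, and replace the second equality by $sw^2+\epsilon\psi=0$.

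At a solution, (13b) and (13c) hold strictly. Thus $\psi\ne0$, so $w\ne0$ and $y=0$. It follows that $|x_1|+|x_2|>x_0>0$. If $x_1$ and $x_2$ have the same sign, then $s$ has that sign. If their signs differ, then

$$|x_1+x_2|=|x_1^2-x_2^2|/(|x_1|+|x_2|)<x_0,$$

so $s>0$. In all cases $s\psi>0$, which contradicts the second equality. This proves the first statement. By Theorem 3.1, $T_N$ is unstable if $N>k+l-1$.

*Step 2: A point with the opposite sign.* Let $N\le k+l-1$, with $l$ finite, and fix a $C^l$ perturbation of $T_N$. Here $Q=(wy,0)$. Take $Z=\{w=0,\ y>0\}$ and $\delta=y$. Let $X(z,c)$ be obtained from $z$ by subtracting $c_1/y$ from its last coordinate. On $Z$,

$$Q(X(z,c))+c=(0,c_2),\qquad g(tX(z,c^0))=(0,t^Nx_0^N).$$

Theorem 5.1 gives $f=(0,f_2)$, where $f_2$ is a nonzero polynomial in $(x_0,x_1,x_2,y)$ divided by a power of $y$.

Fix $(x_0,y)$ close to $(1,2)$ so that $f_2$ is a nonzero polynomial in $(x_1,x_2)$. For $x_2>0$ small, and then $x_1>0$ small, its lexicographically lowest monomial determines its signs at the four points $(\pm x_1,\pm x_2)$. The product of these signs is $+1$, whereas for $\psi$ it is $-1$. Hence there is a point $z'\in Z$, as close to $(1,0,0,2,0)$ as we wish, at which $f_2\psi<0$.

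Let $e_1,e_2,e$ be the signs of $x_1,x_2,\psi$ at $z'$. Let $C\subset Z$ be the segment from $z'$ to $(1,e_1,e_2,2,0)$, and consider the square

$$\Sigma=\{(1,e_1,e_2,y,w);\ |y|\le2,\ |w|\le2\}.$$

The inequalities (13b) and (13c) are strict on $C\cup\Sigma$. On $\Sigma$, $s$ is a constant of sign $e$.

*Step 3: Existence of a zero.* Apply Theorem 5.1(a) to $C$, with $\eta$ and $\tau$ small and fixed, and let $t$ be small. By Remark 5.1, it suffices to find a zero of $g^\epsilon$ on the curve $\{tX(z,c(z));\ z\in C\}$ or on $t\Sigma$. Suppose that there is none.

On the curve, $g_1^\epsilon=0$, so $g_2^\epsilon$ keeps its initial sign $-e$. The curve ends on the side $y=2t$ of $t\Sigma$. For $x\in\Sigma$, put

$$F(x)=\big(t^{-2}g_1^\epsilon(tx),\ t^{-3}g_2^\epsilon(tx)\big).$$

Since $k\ge3$ and $N\ge4$, we have $F_1=wy+O(t)$ in the $C^1$ norm, and $F_2=sw^2+O(\tau)+O(t)$ uniformly.

Thus $F_1$ has exactly four zeros on the boundary of $\Sigma$, one near the midpoint of each side, and it changes sign at each. Let $s_1,\dots,s_4$ be the signs of $F_2$ at these zeros in cyclic order, starting on the side $y=2$. Then $s_1=-e$ and $s_2=s_4=e$. Counting the crossings of the axis $F_1=0$, we find that the winding number of $F$ along the boundary is

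$$\pm\tfrac12(s_1-s_2+s_3-s_4)=\pm\tfrac12(s_3-3e)\ne0.$$

So $F$ vanishes in $\Sigma$, a contradiction. Hence $D^\epsilon$ contains a point of norm $O(t)=O(\epsilon^{1/k})$. □

**Proof of Theorem 2.1.** Statement (i) and all the upper bounds are given by Theorems 3.1 and 4.1. The lower bound in (ii) follows from (i) if $k=2$, and from Theorem 4.2 if $k\ge3$.

For (iii), take $N=k+l-1$ if $l$ is finite, and $N$ arbitrarily large otherwise. The systems $S_N$ and $S_\infty$ have corank three and agree to order $N-1$, but only the first is $(k,l)$-stable. For $k\ge3$, the systems $T_N$ and $T_\infty$ give the same conclusion in corank two. □

**Remark 6.1.** The system $S_3$ is $(2,l)$-stable for every $l\ge2$, while $S_\infty$ is $(k,l)$-stable for no $k$ and $l$. They agree to order two. Hence neither condition (5) of Ref. 1, nor any other condition on the first two derivatives at the point, characterizes 2-stability in general.

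**Remark 6.2.** For real $k\ge2$ and $\kappa\ge3$, the exact order is $\lfloor k\rfloor+l-1$. The proof of Theorem 3.1 applies if (3) is used with $\eta<\lfloor k\rfloor+1-k$. The examples for the exponent $\lfloor k\rfloor$ give the lower bound.

**Remark 6.3.** Two cases of Definition 2.2 are not evaluated exactly here. For $l>(k-1)^2$, the bounds on $\omega_1(k,l)$ differ, by at most $k$. For $k=\kappa=2$, we obtain only $2\le\omega_2(2,l)\le l+1$.

## References

1. BONNANS, J. F., and LAUNAY, G., *On the Stability of Sets Defined by a Finite Number of Equalities and Inequalities*, Journal of Optimization Theory and Applications, Vol. 70, pp. 417–428, 1991.
2. ROBINSON, S. M., *Stability Theory for Systems of Inequalities, Part 2: Differentiable Nonlinear Systems*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 497–513, 1976.
3. MANGASARIAN, O. L., and FROMOVITZ, S., *The Fritz John Necessary Optimality Conditions in the Presence of Equality and Inequality Constraints*, Journal of Mathematical Analysis and Applications, Vol. 17, pp. 37–47, 1967.
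4. FRANKOWSKA, H., *Some Inverse Mapping Theorems*, Annales de l'Institut Henri Poincaré, Analyse Non Linéaire, Vol. 7, pp. 183–234, 1990.
5. ARUTYUNOV, A. V., *Covering of Nonlinear Maps on a Cone in Neighborhoods of Irregular Points*, Mathematical Notes, Vol. 77, pp. 447–460, 2005.
6. ROUBAL, T., *Anisotropic Higher-Order Semiregularity of Degenerate Generalized Equations*, arXiv:2607.29114, 2026.
7. ARUTYUNOV, A. V., and ZHUKOVSKIY, S. E., *Properties of Surjective Real Quadratic Maps*, Sbornik: Mathematics, Vol. 207, pp. 1187–1214, 2016.
8. FRANEK, P., and KRČÁL, M., *Robust Satisfiability of Systems of Equations*, arXiv:1402.0858, 2014.
9. KUO, T. C., *Characterizations of v-Sufficiency of Jets*, Topology, Vol. 11, pp. 115–131, 1972.
10. TAKENS, F., *A Note on Sufficiency of Jets*, Inventiones Mathematicae, Vol. 13, pp. 225–231, 1971.
11. RUAS, M. A. S., *On the Degree of $C^l$-Determinacy*, Mathematica Scandinavica, Vol. 59, pp. 59–70, 1986.
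12. ANDRADAS, C., BRÖCKER, L., and RUIZ, J. M., *Constructible Sets in Real Geometry*, Springer, Berlin, 1996.
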